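\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Unbounded Net Feedback Gain in a Three-User Gaussian Interference Network with Relay-Source Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar Gaussian interference network with three source-destination pairs and one relay is considered. The relay has no link to the destinations. It listens to two of the sources and feeds back $r_f$ bits per channel use over an out-of-band link. The channel gains belong to a specific family, indexed by integers $D\geq2$ and $k\geq20$, in which every nonzero gain is a power of two. For $r_f\leq D$, it is shown that feedback increases the sum-capacity by $\Theta(\sqrt{r_fD})$ bits, up to an additive term $O(1+D/k)$. Hence one feedback bit per channel use can be worth arbitrarily many bits in a Gaussian network of fixed size, although it is worth at most $3/2$ bits in the linear deterministic counterpart of the same network. Over this family, the net gain is also unbounded in terms of degrees of freedom. The lower bound on the gain carries over to a family of four-user interference channels with rate-limited output feedback. The converse rests on an entropy inequality for sums of dilates of weakly dependent random vectors.
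\end{abstract}

\begin{IEEEkeywords}
Net Feedback Gain, Relay-Source Feedback, Gaussian Interference Network, Sum-Capacity, Edge Removal.
\end{IEEEkeywords}

\section{Introduction}
Suh and Tse \cite{SuhTse} showed that unlimited feedback can increase the capacity of a Gaussian interference channel (IC) by an arbitrarily large amount. A feedback link uses resources, however, and so its benefit has to be compared with the number of bits that it carries. Vahid {\em et al.} \cite{Vahid} made this comparison for the two-user IC. They proved that, in the deterministic models, the sum-capacity grows by at most the total feedback rate. Chaaban, Sezgin, and Tuninetti \cite{CST} then studied the linear deterministic butterfly network, in which a relay feeds back to two sources. They measured the efficiency of feedback by the increase $\eta$ of the sum-capacity per feedback bit, and obtained $\eta=2$ by letting each feedback bit serve both users.

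These results suggest a rule: at high SNR, a feedback bit is worth at most one bit to each user. A rule of this kind holds for linear codes in noiseless networks, where it is known as the edge removal property \cite{JalaliEffrosHo}. It fails for discrete multiple access channels with large alphabets, in which a node that knows both messages can coordinate the encoders with few bits \cite{NELH}. For the Gaussian multiple access channel, Noorzad {\em et al.} \cite{NEL} showed that the benefit of such a node has infinite slope at rate zero. This benefit never exceeds the beamforming gain, which is half a bit for two users, and so it is invisible in a constant-gap approximation. The gain from feedback is also bounded in Gaussian networks of a given size with unicast, broadcast, or multiple access traffic \cite{Chern}.

This leaves the question that motivates the use of deterministic models \cite{ADT} in the first place. In a Gaussian network of fixed size with constant channel gains, is the value of $r_f$ feedback bits at most a constant multiple of $r_f$, plus a constant? In this paper, we show that it is not.

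\subsection{Contributions}
We consider a scalar network with three users and a relay that only feeds back. Its gains are determined by two integers $D\geq2$ and $k$. Let $C(r_f)$ be its sum-capacity with feedback rate $r_f$. Our main result (Thm.~\ref{Thm:Main}) states that, for $k\geq20$ and $0\leq r_f\leq D$,
\begin{align*}
0.4\sqrt{r_fD}-\frac{2D}{k}-14\;\leq\; C(r_f)-C(0)\;\leq\;5\sqrt{r_fD}+\frac{10D}{k}+14.
\end{align*}
Thus, if $k\geq D$ and $D$ is large, one feedback bit per channel use is worth on the order of $\sqrt D$ bits. If instead $k$ is fixed and the SNR grows, a suitable feedback rate proportional to $\log\mathrm{SNR}$ gives $\eta\geq k/50-o(1)$. The linear deterministic model of the same network has $\eta\leq3/2$.

Without feedback, the network is a triangular IC of the type studied by Etkin and Ordentlich \cite{EtkinOrdentlich} and by Wu {\em et al.} \cite{WuShamaiVerdu}, who related its degrees of freedom to sumset inequalities. Two sources have to send signals made of $D$ separate digits, and the sum of these signals interferes at the third destination. Our proof has the following ingredients:
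\begin{itemize}
\item \textbf{Lattice digits}: The signals are aligned digit by digit, as in \cite{CadambeJafarShamai,EtkinOrdentlich}. Each digit is shaped so that it is almost Gaussian. The sum of two independent digits then has half a bit more entropy than one digit.

\item \textbf{Future signals}: As in the cooperative neutralization scheme of \cite{CST}, the sources pass future information to the relay below the noise floor of the destinations.

\item \textbf{Selection by feedback}: The relay picks, among several representations of the message of source 2, one whose digits are negatively correlated with those of source 1. Selecting a jointly typical pair in this way is the idea of \cite{NEL}. Here it is used to reduce the entropy of the interference, and its benefit adds up over the $D$ digits.

\item \textbf{An inequality for dilates}: To prove a gain, we have to show that \emph{every} code without feedback loses half a bit per digit. This requires a bound on $H(2^kU+V)$ in terms of $H(U+V)$ with the exact leading constant. Bounds of the right order follow from the method of Bukh \cite{Bukh}; see \cite{WuShamaiVerdu,Tao25}, and \cite{Tao25} also for dependent variables. They lose a constant factor, which would hide the gain. Lemma~\ref{Lemma:Dilates} has the exact leading constant for independent variables, and it also bounds the effect of dependence.
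\end{itemize}
The results concern this family of specially aligned gains, at very high SNR. We make no claim about generic gains or about networks with two users.

\subsection{Paper Organization}
Sect.~\ref{Sec:Model} defines the Gaussian network, and Sect.~\ref{Sec:LD} treats its linear deterministic counterpart. The upper bound is given in Sect.~\ref{Sec:Upper} and proved in the Appendix. Sect.~\ref{Sec:Strategies} presents the parts of the coding scheme, which are combined in Sect.~\ref{Sec:Achievability}. The net gain is evaluated in Sect.~\ref{Sec:NetGain}, and Sect.~\ref{Sec:Summary} summarizes the results.

\subsection{Notation}
Logarithms are to base 2. We write $H(\cdot)$ for entropy and $h(\cdot)$ for differential entropy. All discrete random variables have finite support. The sequence $(X_1,\dots,X_N)$ is denoted by $X^N$, and the Euclidean norm by $|\cdot|$. For a random vector $T$ in $\mathbb R^p$, we let $\|T\|^2=\mathbb E|T|^2/p$ be its power per dimension.

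\section{The Gaussian network with relay-source feedback}
\label{Sec:Model}

\subsection{Channel model}
Fix integers $D\geq2$ and $k\geq1$, and set
\begin{align*}
q=2^k,\qquad n=(2D-1)k,\qquad A=2^n=q^{2D-1}.
\end{align*}
Source $j\in\{1,2,3\}$ sends $X_j\in\mathbb R$, destination $j$ receives $Y_j$, and the relay receives $Y_0$, where
\begin{subequations}
\label{Eq:Model}
\begin{align}
Y_0&=A^3(X_1+X_2)+Z_0,\\
Y_1&=AX_1+Z_1,\\
Y_2&=qAX_1+AX_2+Z_2,\\
Y_3&=A(X_1+X_2+X_3)+Z_3.
\end{align}
\end{subequations}
The noises are standard Gaussian, and independent across nodes and time. Each direct link has $\mathrm{SNR}=A^2$. A code of length $N$ operates as follows:
\begin{itemize}
\item The relay sends a symbol $F_i$, which is a function of $Y_0^{i-1}$, to all sources over a noiseless out-of-band link. The symbol lies in a finite alphabet $\mathcal F_i$, where $\sum_{i=1}^N\log|\mathcal F_i|\leq Nr_f$. We write $F=(F_1,\dots,F_N)$.
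\item Source $j$ has a uniformly distributed message $M_j$ of rate $R_j$, and the three messages are independent. Its input $X_{j,i}$ is a function of $(M_j,F^{i-1})$, and $\sum_{i=1}^NX_{j,i}^2\leq N$.
\item Destination $j$ estimates $M_j$ from $Y_j^N$.
\end{itemize}
The sum-capacity $C(r_f)$ is the supremum of $R_1+R_2+R_3$ over the rates that are achievable with vanishing average error probability. Following \cite{CST}, the net gain of a feedback link of rate $r_f>0$ is measured by
\begin{align*}
\eta=\frac{C(r_f)-C(0)}{r_f}.
\end{align*}
Our bounds are stated relative to the value
\begin{align*}
C^*=(3D-1)k-\frac D2.
\end{align*}

\subsection{An entropy bound for lattice signals}
The following standard bound is needed in both the converse and the achievability proof. For a lattice of covolume one, let $G=\|W\|^2$, where $W$ is uniform on the Voronoi cell. The lattice $\mathbb Z^p$ has $G=1/12$, and a Cartesian power of a lattice has the same $G$ as the lattice itself.

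\begin{lemma}
\label{Lemma:MaxEnt}
Let $U$ take values in a lattice of covolume one in $\mathbb R^p$, and let $Y$ be any random vector in $\mathbb R^p$. Then
\begin{align*}
H(U|Y)\leq\frac p2\log\left(2\pi e\left(\|U-Y\|^2+G\right)\right).
\end{align*}
In particular, $H(U|Y)\leq3p$ if $\|U-Y\|^2\leq3$ and $G\leq1/10$.
\end{lemma}
\begin{proof}
Take $W$ independent of $(U,Y)$. Then $H(U|Y)=h(U+W|Y)\leq h(U-Y+W)$. Since $W$ has mean zero, the last vector has power $\|U-Y\|^2+G$. The Gaussian law maximizes entropy for a given power.
\end{proof}

\section{The linear deterministic counterpart}
\label{Sec:LD}
In the model of \cite{ADT}, a gain $2^a$ is replaced by a link that delivers the top $a$ bits of the input. Let the inputs be binary vectors of length $3n$, and let $\mathbf S$ be the down-shift matrix. Then \eqref{Eq:Model} becomes
\begin{align*}
Y_0&=X_1\oplus X_2, & Y_1&=\mathbf S^{2n}X_1,\\
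Y_2&=\mathbf S^{2n-k}X_1\oplus\mathbf S^{2n}X_2, & Y_3&=\mathbf S^{2n}(X_1\oplus X_2\oplus X_3).
\end{align*}
The feedback link is unchanged. Denote the sum-capacity by $C_{\rm LD}(r_f)$.

\begin{lemma}
\label{Lemma:LD}
We have $C_{\rm LD}(0)=(3D-1)k$ and $C_{\rm LD}(r_f)\leq C_{\rm LD}(0)+\frac32r_f$.
\end{lemma}
\begin{proof}
The sequence $Y_1^N$ is a function of $(Y_2^N,F,M_2)$. By Fano's inequality, with $\epsilon_N\to0$,
\begin{align*}
N(R_1+R_2-\epsilon_N)\leq I(M_2;Y_2^N,F)+I(M_1;Y_2^N,F|M_2)\leq N(n+k+r_f).
\end{align*}
Since $Y_1^N$ is also a function of $(Y_3^N,F,M_2,M_3)$,
\begin{align*}
N(R_1+R_3-\epsilon_N)\leq I(M_3;Y_3^N,F|M_2)+I(M_1;Y_3^N,F|M_2,M_3)\leq N(n+r_f).
\end{align*}
In the same way $R_2+R_3\leq n+r_f$, because $Y_2^N$ is a function of $(Y_3^N,F,M_1,M_3)$. Half the sum of the three bounds is $(3D-1)k+\frac32r_f$.

For achievability, divide the top $n$ input levels into $2D-1$ groups of $k$ levels, numbered $0,\dots,2D-2$. Sources 1 and 2 use the $D$ even groups, and source 3 uses the $D-1$ odd groups. At destination 2, the signal of source 1 is shifted by one group. Hence no desired bit suffers interference.
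\end{proof}

\section{Upper bounds for the Gaussian network}
\label{Sec:Upper}
The converse result is the following.

\begin{theorem}
\label{Thm:Upper}
Let $D\geq2$, $k\geq1$, and $r_f\geq0$. For every power of two $m\geq2$, the sum-capacity of the network \eqref{Eq:Model} satisfies
\begin{align}
\label{Eq:UpperM}
C(r_f)\leq C^*+\frac{D}{2m}+\left(1+\frac{3m}{2}\right)r_f+\frac{5D+7m^2r_f}{4k}+7.
\end{align}
In particular,
\begin{subequations}
\begin{align}
\label{Eq:Upper0}
C(0)&\leq C^*+\frac{5D}{4k}+7,\\
\label{Eq:UpperF}
C(r_f)&\leq C^*+5\sqrt{r_fD}+\frac{9D}{k}+7\qquad\text{for }0\leq r_f\leq D.
\end{align}
\end{subequations}
\end{theorem}

The main step is an inequality that does not depend on the dimension $N$.

\begin{lemma}
\label{Lemma:Dilates}
Let $U$ and $V$ be jointly distributed in $\mathbb Z^N$, and define
\begin{align*}
\bar H=\frac{H(U)+H(V)}{2},\qquad s=H(U+V)-\bar H,\qquad g=H(2^kU+V)-\bar H,\qquad \iota=I(U;V).
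\end{align*}
For every power of two $m\geq2$,
\begin{align}
\label{Eq:Dilates}
g\leq\frac{2k+1}{m-1}\left(ms+\frac32m^2\iota\right)+4s+\frac72m^2\iota.
\end{align}
\end{lemma}

Both proofs are given in the Appendix. The bound can be understood as follows. Let $U$ and $V$ be the codewords of sources 1 and 2, rounded at the noise level of destination 3. To approach the deterministic sum-rate, $2^kU+V$ has to fill the signal space of destination 2, which requires $g\approx Dk$ per channel use. Destination 3 loses $H(U+V)=\bar H+s$ to interference. In the deterministic model one can have $s=0$, because a sum of binary vectors has no carries.

Over the integers, $\iota=0$ and $m\to\infty$ give $g\leq(2k+5)s$. Without feedback and for large $k$, the loss $s$ is therefore at least about $D/2$. Feedback permits $\iota\leq r_f$ per channel use. According to \eqref{Eq:Dilates}, this reduces the loss by at most about $D/(2m)+3mr_f/2$, which has order $\sqrt{r_fD}$ for the best $m$.

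\section{Achievable Strategies}
\label{Sec:Strategies}
The next theorem shows that a reduction of this order is possible.

\begin{theorem}
\label{Thm:Lower}
Let $D\geq2$, $k\geq1$, and $0\leq r_f\leq D$, and put $\rho_f=\sqrt{1-2^{-2r_f/D}}$. The sum-capacity of the network \eqref{Eq:Model} satisfies
\begin{align}
\label{Eq:Lower}
C(r_f)\geq C^*+\frac D2\log(1+\rho_f)-\frac{28D}{\sqrt q}-7.
\end{align}
This rate is achievable even if only source 2 receives the feedback.
\end{theorem}

We first give an example, and then construct the digits and the selection rule. The proof of Thm.~\ref{Thm:Lower} is completed in Sect.~\ref{Sec:Achievability}.

\subsection{A toy example}
Let $d_1$ and $d_2$ be uniform binary digits that differ with probability $(1+t)/2$, where $t\geq0$ is small. Their integer sum satisfies
\begin{align*}
H(d_1+d_2)=\frac32-\frac t2-I(d_1;d_2),\qquad I(d_1;d_2)=\frac{t^2}{2\ln2}+O(t^4).
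\end{align*}
Creating the dependence costs $I(d_1;d_2)$ feedback bits per digit, which is quadratic in $t$. The saving in the entropy of the interference is linear in $t$. If $r_f$ bits are spread over $D$ digits, then $t$ has order $\sqrt{r_f/D}$, and the total saving has order $\sqrt{r_fD}$.

This example improves one particular code. To improve on the capacity, we have to start from a code that almost meets \eqref{Eq:Upper0} for large $k$. For this reason we use shaped lattice digits.

\subsection{Lattice digits}
There are lattices of covolume one, in growing dimension, for which $G\to1/(2\pi e)$ \cite{ZamirFeder}. Fix such a lattice $\Lambda\subset\mathbb R^\ell$ with
\begin{align*}
2\pi eG\leq1+1/q.
\end{align*}
In particular $G<0.09$. Let $\mathcal V$ be its Voronoi cell, with ties broken so that its translates tile $\mathbb R^\ell$. The digit set is $\mathcal D=\Lambda\cap q\mathcal V$. It contains exactly one point of each coset of $q\Lambda$ in $\Lambda$. Hence $|\mathcal D|=q^\ell$, and a sum $\sum_{i=0}^{a}q^id_i$ with $d_i\in\mathcal D$ determines all its digits.

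For $0\leq\rho<1$, define
\begin{align*}
\theta(\rho)=\sqrt{2-2\rho}+\frac{10}{\sqrt q}.
\end{align*}

\begin{lemma}
\label{Lemma:Digits}
A uniform digit $d\in\mathcal D$ satisfies $\|d\|\leq(q+1)\sqrt G$. For every $0\leq\rho<1$, there is a joint law of two uniform digits $d_1,d_2$ such that
\begin{align*}
I(d_1;d_2)\leq-\frac\ell2\log(1-\rho^2),\qquad 2\pi e\left(\|d_1+d_2\|^2+G\right)<q^2\theta(\rho)^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $W$ be uniform on $\mathcal V$ and independent of $d$. Then $d+W$ is uniform on a fundamental domain of $q\Lambda$. Its distance from $q\Lambda$ is therefore distributed as $q|W|$. Since
\[
|d|=\mathrm{dist}(d,q\Lambda)\leq\mathrm{dist}(d+W,q\Lambda)+|W|,
\]
we get $\|d\|\leq(q+1)\sqrt G$ and $\|d+W\|\leq(q+2)\sqrt G$.

Let $\gamma\sim\mathcal N(0,\sigma^2\mathbf I_\ell)$ with $\sigma^2=q^2/(2\pi e)$. Both $\gamma$ and $d+W$ have differential entropy $\ell\log q$. The relative entropy of $d+W$ with respect to $\gamma$, in nats, is thus
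\begin{align*}
\frac\ell2\left(\frac{\|d+W\|^2}{\sigma^2}-1\right)\leq\frac\ell2\left(\Big(1+\frac2q\Big)^2\Big(1+\frac1q\Big)-1\right)\leq\frac{5\ell}{q}.
\end{align*}
Talagrand's inequality \cite{Talagrand} states that a random vector $T$ with relative entropy $a$ nats with respect to $\gamma$ can be coupled to $\gamma$ so that $\mathbb E|T-\gamma|^2\leq2\sigma^2a$. As $\|W\|=\sqrt G\leq\sigma/\sqrt q$, we obtain a coupling with
\begin{align*}
\|d-\gamma\|\leq(\sqrt{10}+1)\frac{\sigma}{\sqrt q}<\frac{4.5\,\sigma}{\sqrt q}.
\end{align*}

Now let $\gamma_1,\gamma_2$ be jointly Gaussian copies of $\gamma$ with cross-covariance $-\rho\sigma^2\mathbf I_\ell$. Generate $d_j$ from $\gamma_j$ by this coupling, independently for $j=1,2$. Data processing gives the bound on $I(d_1;d_2)$. Moreover,
\begin{align*}
\sqrt{\|d_1+d_2\|^2+G}\leq\|\gamma_1+\gamma_2\|+2\|d-\gamma\|+\sqrt G<\sigma\theta(\rho),
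\end{align*}
which is the remaining claim.
\end{proof}

\subsection{Selection by feedback}
A \emph{frame} consists of $L\ell$ channel uses. A \emph{word} is an array $w=(w_{t,i})$ of digits, with $1\leq t\leq L$ and $0\leq i\leq D-1$. It is mapped to the signal $u(w)\in\Lambda^L$ whose $t$-th component is
\begin{align*}
u(w)_t=\sum_{i=0}^{D-1}q^{2i}w_{t,i}.
\end{align*}
Only even powers of $q$ appear. Therefore $qu(w)+u(w')$ determines both $w$ and $w'$. We identify $\mathcal D$ with the group $\Lambda/q\Lambda$, and write $\oplus$ for digitwise addition of words in this group.

\begin{lemma}
\label{Lemma:Selection}
Let $0\leq\rho<1$. Suppose that $r_f>-\frac D2\log(1-\rho^2)$, or that $r_f=\rho=0$. For large $L$, there are words $e_1,\dots,e_K$ with $K\leq2^{L\ell r_f}$, and a map $\phi$ from pairs of words to $\{1,\dots,K\}$, with the following property. If $w_1,w_2$ are independent uniform words and
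\begin{align}
\label{Eq:Present}
f=\phi(w_1,w_2),\qquad u_1=u(w_1),\qquad u_2=u(w_2\oplus e_f),
\end{align}
then
\begin{align*}
\|u_1\|,\|u_2\|\leq0.6A,\qquad H(u_1+u_2)\leq L\ell D\,\big(k+\log\theta(\rho)\big).
\end{align*}
\end{lemma}
\begin{proof}
Regard a word as a sequence of $L$ letters from $\mathcal D^D$. Let $\mu$ be the law of a pair of letters whose $D$ digit pairs are independent, each with the law in Lemma~\ref{Lemma:Digits}. Under $\mu$, either letter satisfies
\begin{align}
\label{Eq:Power}
\Big\|\sum_{i=0}^{D-1}q^{2i}d_i\Big\|\leq(q+1)\sqrt G\,\frac{q^{2D}}{q^2-1}\leq2\sqrt G\,A<0.6A.
\end{align}

Take $K=\lfloor2^{L\ell r_f}\rfloor$, and draw the words $e_f$ independently and uniformly. Then the words $w_2\oplus e_f$ are independent and uniform, and they are independent of $w_1$. If $r_f>0$, their rate $\ell r_f$ per letter exceeds the mutual information of $\mu$. By the covering lemma \cite[Lemma 3.3]{ElGamalKim}, one of them is jointly typical with $w_1$ for $\mu$, with probability tending to one. If $r_f=\rho=0$, then $\mu$ is a product law, and the same holds by the law of large numbers. Fix words $e_f$ for which the success probability is at least its average. Let $\phi$ return a jointly typical index if there is one, and 1 otherwise.

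The letter alphabet is finite. Hence, for any function of a pair of letters, the expected empirical average along $(w_1,w_2\oplus e_f)$ can be made arbitrarily close to its mean under $\mu$. The strict inequalities in \eqref{Eq:Power} and Lemma~\ref{Lemma:Digits} therefore persist for large $L$. This gives the power bounds. It also gives $2\pi e(\|S\|^2+G)\leq q^2\theta(\rho)^2$, where $S\in\Lambda^{LD}$ is the array of real digitwise sums of $w_1$ and $w_2\oplus e_f$. Since $u_1+u_2$ is a function of $S$, Lemma~\ref{Lemma:MaxEnt} with $Y=0$ gives the entropy bound.
\end{proof}

\section{Achievability for the Gaussian network}
\label{Sec:Achievability}
We now prove Thm.~\ref{Thm:Lower}. Fix $0\leq\rho<\rho_f$, or $\rho=0$ if $r_f=0$, and take $L$, $(e_f)$, and $\phi$ from Lemma~\ref{Lemma:Selection}. Transmission takes place in blocks, each consisting of many frames. The first two blocks carry only future signals, and the last two carry dummy future signals. The resulting rate loss vanishes as the number of blocks grows.

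\subsection{Encoding}
The following codebooks are drawn independently for each block. Source $j\in\{1,2\}$ has a \emph{present} codebook of rate $R_j\leq Dk$, whose entries are independent uniform words, one per frame. It also has a \emph{future} codebook of the same rate, with independent $\mathcal N(0,1)$ entries. Source 3 has a codebook of rate $R_3$ with independent $\mathcal N(0,1/2)$ entries.

Consider a frame of block $b$. For $j\in\{1,2\}$, let $w_j$ be the word that the present codebook assigns to the message of block $b$ in this frame. Let $v_j$ be the corresponding part of the future codeword for the message of block $b+2$. Source $j$ sends
\begin{align*}
x_j=\frac1A\left(u_j+\frac{v_j}{q}\right),
\end{align*}
with $u_j$ as in \eqref{Eq:Present}. Source 3 sends its codeword, whose part in this frame is denoted by $x_3$.

We have $\|x_j\|\leq0.6+1/(qA)<1$ for $j=1,2$, and $\|x_3\|<1$. By the law of large numbers, the power constraints hold in each block with probability tending to one. A source that would violate its constraint stays silent for that block, and we count this as an error.

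\subsection{Relay processing}
Assume that the relay has decoded the messages of sources 1 and 2 for block $b$ at the end of block $b-2$. It then knows $u_1$ and $u_2$, and removes them from its signal in block $b$. What remains is
\begin{align*}
\frac{A^2}{q}(v_1+v_2)+z_0.
\end{align*}
This is a Gaussian multiple access channel with gain $A^2/q\geq qA=2^{2Dk}$. Since $R_1+R_2\leq2Dk$, the relay reliably decodes the two messages of block $b+2$. It computes $f=\phi(w_1,w_2)$ for every frame of that block.

\subsection{Processing feedback at the sources}
The relay feeds back these indices during block $b+1$. This takes at most $L\ell r_f$ bits per frame, as allowed. Source 2 can thus form $u_2$ in block $b+2$. Sources 1 and 3 ignore the feedback.

\subsection{Decoding at the destinations}
Up to an event of vanishing probability, the system behaves as one in which the relay makes no error and no source is silenced. In that system, the signals received in a frame are
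\begin{align*}
y_1&=u_1+v_1/q+z_1,\\
y_2&=qu_1+u_2+v_1+v_2/q+z_2,\\
y_3&=Ax_3+u_1+u_2+(v_1+v_2)/q+z_3.
\end{align*}
Over the code ensemble, the frames of a block are independent and identically distributed, and $w_1,w_2,x_3,v_1,v_2$ are independent. Moreover, the present codewords and the codewords of source 3 that were not sent are independent of the received signals. Each destination decodes its own codebook and treats everything else as noise. By the usual random coding argument, the rates $I(w_1;y_1)$, $I(w_2;y_2)$, and $I(x_3;y_3)$ per frame can be approached.

Since $u_1$ determines $w_1$, Lemma~\ref{Lemma:MaxEnt} gives
\begin{align*}
I(w_1;y_1)=H(w_1)-H(u_1|y_1)\geq L\ell(Dk-3).
\end{align*}
The pair $(qu_1+u_2,f)$ determines $w_2$, and $\|y_2-qu_1-u_2\|^2\leq3$. Hence
\begin{align*}
I(w_2;y_2)\geq H(w_2)-H(f)-H(qu_1+u_2|y_2)\geq L\ell(Dk-r_f-3).
\end{align*}
Given $u_1+u_2$, destination 3 has a Gaussian channel with SNR at least $A^2/3$. Therefore, by Lemma~\ref{Lemma:Selection},
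\begin{align*}
I(x_3;y_3)\geq I(x_3;y_3|u_1+u_2)-H(u_1+u_2)\geq L\ell\big(n-1-Dk-D\log\theta(\rho)\big).
\end{align*}

\subsection{Achievable sum-rate}
Adding the three rates and letting $\rho\to\rho_f$, we get
\begin{align*}
C(r_f)\geq(3D-1)k-r_f-D\log\theta(\rho_f)-7.
\end{align*}
Since $r_f\leq D$, we have $\rho_f\leq\sqrt3/2$ and $\sqrt{2-2\rho_f}\geq0.517$. It follows that
\begin{align*}
\log\theta(\rho_f)\leq\frac12\log(2-2\rho_f)+\frac{28}{\sqrt q}.
\end{align*}
Substituting $r_f=-\frac D2\log(1-\rho_f^2)$ gives \eqref{Eq:Lower}, and Thm.~\ref{Thm:Lower} is proved.

\section{Net Feedback Gain}
\label{Sec:NetGain}
The two bounds together determine the order of the gain.

\begin{theorem}
\label{Thm:Main}
Let $D\geq2$, $k\geq20$, and $0\leq r_f\leq D$. In the network \eqref{Eq:Model},
\begin{align}
\label{Eq:Main}
0.4\sqrt{r_fD}-\frac{2D}{k}-14\;\leq\;C(r_f)-C(0)\;\leq\;5\sqrt{r_fD}+\frac{10D}{k}+14.
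\end{align}
\end{theorem}
\begin{proof}
For $t\in[0,1]$, concavity gives $\log(1+t)\geq t$ and $1-4^{-t}\geq3t/4$. Hence
\[
\frac D2\log(1+\rho_f)\geq\frac{\sqrt3}{4}\sqrt{r_fD}\geq0.4\sqrt{r_fD}.
\]
For $k\geq20$ we also have $28/\sqrt q\leq3/(4k)$. The left inequality now follows from \eqref{Eq:Lower} and \eqref{Eq:Upper0}. The right inequality follows from \eqref{Eq:UpperF} and from \eqref{Eq:Lower} with $r_f=0$.
\end{proof}

The following statements are obtained by substitution in \eqref{Eq:Main}.

\begin{corollary}
\label{Cor:Gain}
Consider the network \eqref{Eq:Model}, for which $\log\mathrm{SNR}=2n=(4D-2)k$.
\begin{enumerate}
\item If $0<r_f\leq D$ and $k\geq\max\{20,D\}$, then
\[
0.4\sqrt{r_fD}-16\leq C(r_f)-C(0)\leq5\sqrt{r_fD}+24.
\]
Thus $\eta$ is unbounded over the family, for every fixed $r_f>0$.
\item If $k=\lceil20\sqrt D\rceil$, then $C(1)-C(0)\geq0.3\sqrt D-14$. Along this sequence of networks, one feedback bit per channel use is worth $\Omega\big((\log\mathrm{SNR})^{1/3}\big)$ bits.
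\item Fix $k\geq20$, take $r_f=100D/k^2$, and let $D\to\infty$. Then
\[
\frac{r_f}{n}\to\frac{50}{k^3},\qquad\liminf\frac{C(r_f)-C(0)}{n}\geq\frac1{k^2},\qquad\liminf\eta\geq\frac{k}{50}.
\]
\end{enumerate}
\end{corollary}

In the third statement, the source-destination gains are a fixed integer matrix multiplied by $\sqrt{\mathrm{SNR}}$. Both the cost and the gain are then positive numbers of degrees of freedom, and their ratio can be made as large as desired through the choice of $k$. By Lemma~\ref{Lemma:LD}, the deterministic model gives $\eta\leq3/2$ in all three cases. Note also that only the link from the relay to source 2 is needed. Removing this single link of capacity one can therefore lower the sum-capacity by an arbitrarily large amount.

Finally, the relay can be replaced by an ordinary user. Add a source 0 with input $X_0$ of unit power, let the former relay be its destination, and replace $Y_0$ and $Y_2$ in \eqref{Eq:Model} by
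\begin{align}
\label{Eq:Four}
Y_0=X_0+A^3(X_1+X_2)+Z_0,\qquad Y_2=A^3X_0+qAX_1+AX_2+Z_2.
\end{align}
This is a four-user IC. As in \cite{Vahid}, a destination may now feed back only to its own source.

\begin{corollary}
\label{Cor:Four}
Let $D\geq2$, $k\geq20$, and $0\leq r_f\leq D$. In the four-user IC defined by \eqref{Eq:Four}, feedback links of rate $r_f$ for users 0 and 2 increase the sum-capacity by at least $0.4\sqrt{r_fD}-2D/k-15$.
\end{corollary}
\begin{proof}
Without feedback, $R_0\leq1/2$. Revealing $M_0$ to destination 2 leaves the other three users with the network \eqref{Eq:Model} and no feedback. So the sum-capacity is at most $C(0)+1/2$.

With feedback, set $R_0=0$ and use the scheme of Sect.~\ref{Sec:Achievability}, with the future signals sent four blocks ahead. Destination 0 decodes the messages of block $b$ in block $b-4$, and feeds the indices $f$ back to source 0 in block $b-3$. Source 0 sends them in block $b-2$, using a new Gaussian codebook of power $1/2$. Destination 0 knows this signal and subtracts it.

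At destination 2, the sum of all other signals and the noise is independent of that codebook, and its empirical power is at most $4q^2A^2$ with high probability. Nearest neighbor decoding of a Gaussian codebook achieves the Gaussian rate for such noise \cite{Lapidoth}. Here this rate is at least $\frac12\log(A^4/(8q^2))>D\geq r_f$. Destination 2 thus decodes the indices, subtracts $A^3X_0$, and passes the indices to source 2 in block $b-1$. The sum-rate \eqref{Eq:Lower} is therefore achievable, and the claim follows as in Thm.~\ref{Thm:Main}.
\end{proof}

\section{Summary}
\label{Sec:Summary}
We have bounded the sum-capacity of a family of three-user scalar Gaussian networks with relay-source feedback. For $k\geq\max\{20,D\}$ and $r_f\leq D$, the gain from feedback is $\sqrt{r_fD}$ up to a constant factor and a constant gap. The net feedback gain is thus not limited by the number of users. It comes from the carries of real addition, which cost half a bit per digit when the inputs are independent, and which the linear deterministic model omits. The exact coefficient of $\sqrt{r_fD}$ is left open. So is the question whether $\eta$ can exceed 2, in terms of degrees of freedom, in a Gaussian network with two users and one relay.

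\appendices

\section{Proof of Lemma~\ref{Lemma:Dilates}}
We use submodularity in the form that is customary for entropic sumset estimates \cite{Tao10}. If $T$ is a function of $T'$ and also a function of $T''$, then
\begin{align}
\label{Eq:Sub}
H(T)+H(T',T'')\leq H(T')+H(T'').
\end{align}
In particular, any jointly distributed $T_1,T_2,T_3$ in $\mathbb Z^N$ satisfy
\begin{align}
\label{Eq:Three}
H(T_1+T_2+T_3)+H(T_1,T_2,T_3)\leq H(T_1+T_2,T_3)+H(T_1,T_2+T_3).
\end{align}
We first bound the entropy of a dilated sum in terms of both the sum and the difference.

\begin{lemma}
\label{Lemma:Doubling}
Any jointly distributed $P,Q$ in $\mathbb Z^N$ satisfy
\begin{align*}
H(2^kP+Q)\leq H(P+Q)+k\big[I(P+Q;P-Q)+2I(P;Q)\big].
\end{align*}
\end{lemma}
\begin{proof}
Let $Q'$ be a copy of $Q$ that is conditionally independent of $Q$ given $P$. Then $(P,Q')$ has the law of $(P,Q)$, and $H(P,Q,Q')=2H(P,Q)-H(P)$. For a positive integer $c$, put $\psi(c)=H(cP+Q)=H(cP+Q')$. Apply \eqref{Eq:Three} to the triples $(Q',c(P+Q),c(P-Q))$ and $(Q',cP,cQ)$. Each of them determines $(P,Q,Q')$, so
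\begin{align*}
\psi(2c)+H(P,Q,Q')&\leq H\big(Q'+c(P+Q)\big)+H(P-Q)+H(P,Q),\\
H\big(Q'+c(P+Q)\big)+H(P,Q,Q')&\leq\psi(c)+2H(Q)+H(P+Q).
\end{align*}
Adding the two lines gives
\begin{align*}
\psi(2c)-\psi(c)&\leq H(P+Q)+H(P-Q)+2H(P)+2H(Q)-3H(P,Q)\\
&=I(P+Q;P-Q)+2I(P;Q).
\end{align*}
Summing over $c=1,2,4,\dots,2^{k-1}$ proves the lemma.
\end{proof}

In Lemma~\ref{Lemma:Dilates} only the sum is controlled. From $m$ copies of $(U,V)$, we therefore construct $m-1$ pairs whose sum and difference have equal conditional entropies. The coupling below is the one used for complete bipartite graphs in entropy proofs of Sidorenko's inequality \cite{Szegedy}. The passage to differences of copies is related to the doubling argument of \cite{GengNair}.

\subsection{Coupling}
Draw $V$, and draw $\mathbf U=(U_1,\dots,U_m)$ with conditionally independent components from the law of $U$ given $V$. Then draw $\mathbf V=(V_1,\dots,V_m)$ with conditionally independent components from the law of $V$ given $\mathbf U$. Every pair $(U_i,V_j)$ has the law of $(U,V)$. The law of $(\mathbf U,\mathbf V)$ is invariant under separate permutations of the $U_i$ and of the $V_j$. With $\tau=m^2\iota$, and using $H(\mathbf U)\leq mH(U)$,
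\begin{align}
\label{Eq:Total}
H(\mathbf U,\mathbf V)=H(\mathbf U)+m\big[H(V)+mH(U|V)-H(\mathbf U)\big]\geq2m\bar H-\tau.
\end{align}
By subadditivity, the joint entropy of any subcollection of the $2m$ variables is also at least the sum of their entropies minus $\tau$.

\subsection{Symmetric pairs}
Halving $\{1,\dots,m\}$ repeatedly produces $m-1$ dyadic intervals with at least two elements, including the full set. List them in order of nondecreasing length. For such an interval $\nu$, let $a$ and $b$ be the first elements of its two halves, and put
\begin{align*}
P_\nu=U_a-U_b,\qquad Q_\nu=V_a-V_b.
\end{align*}
Let $E_\nu$ be the collection of the pairs $(P_{\nu'},Q_{\nu'})$ with $\nu'$ listed before $\nu$, and let $E$ be the collection of all $m-1$ pairs. The $m-1$ differences of an $m$-tuple, together with its first entry, form an invertible linear transform of the tuple.

Exchange the two halves of $\nu$ among the $V_j$ only. This preserves the joint law, fixes $P_\nu$, and changes the sign of $Q_\nu$. An interval listed before $\nu$ is either disjoint from $\nu$ or contained in one of its halves, and all intervals of the second kind are listed before $\nu$. So the exchange only permutes the entries of $E_\nu$. Hence
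\begin{align}
\label{Eq:Symmetry}
H(P_\nu+Q_\nu|E_\nu)=H(P_\nu-Q_\nu|E_\nu).
\end{align}

For a pair $(P,Q)$ and a conditioning variable $T$, define
\begin{align*}
\Phi(P,Q|T)=2H(P+Q|T)+2H(P|T)+2H(Q|T)-3H(P,Q|T).
\end{align*}
This equals $I(P;Q|T)+I(P;P+Q|T)+I(Q;P+Q|T)$, and so it is nonnegative. Write $\Phi_\nu=\Phi(P_\nu,Q_\nu|E_\nu)$. Applying the chain rule to the transformed tuple, and then adding conditioning, gives
\begin{align*}
mH(U+V)\geq H(\mathbf U+\mathbf V)\geq\sum_\nu H(P_\nu+Q_\nu|E_\nu)+H(U_1+V_1|E).
\end{align*}
The analogous inequalities hold for $\mathbf U$ and for $\mathbf V$. For the pair we have the identity
\begin{align*}
H(\mathbf U,\mathbf V)=\sum_\nu H(P_\nu,Q_\nu|E_\nu)+H(U_1,V_1|E).
\end{align*}
Combining these four relations with \eqref{Eq:Total} and $\Phi(U_1,V_1|E)\geq0$, we obtain
\begin{align}
\label{Eq:SumPhi}
\sum_\nu\Phi_\nu\leq2m(\bar H+s)+4m\bar H-3(2m\bar H-\tau)=2ms+3\tau.
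\end{align}

\subsection{Dilating the symmetric pairs}
By \eqref{Eq:Symmetry}, we have $\Phi_\nu=I(P_\nu+Q_\nu;P_\nu-Q_\nu|E_\nu)+2I(P_\nu;Q_\nu|E_\nu)$. The definition of $\Phi_\nu$ and subadditivity give $2H(P_\nu+Q_\nu|E_\nu)\leq\Phi_\nu+H(P_\nu,Q_\nu|E_\nu)$. Applying Lemma~\ref{Lemma:Doubling} for each value of $E_\nu$ and averaging, we thus get
\begin{align}
\label{Eq:Dil1}
H(2^kP_\nu+Q_\nu|E_\nu)\leq\frac12H(P_\nu,Q_\nu|E_\nu)+\Big(k+\frac12\Big)\Phi_\nu.
\end{align}
Each pair $(P_\nu,Q_\nu)$ has the law of $(P,Q)=(U_1-U_2,V_1-V_2)$. Put $\Gamma=H(P,Q|2^kP+Q)$. The left side of \eqref{Eq:Dil1} is at least $H(P_\nu,Q_\nu|E_\nu)-\Gamma$. Summing over $\nu$ and using \eqref{Eq:SumPhi} gives
\begin{align*}
\frac12H(E)\leq(m-1)\Gamma+\Big(k+\frac12\Big)(2ms+3\tau).
\end{align*}
By \eqref{Eq:Total}, $H(E)\geq H(\mathbf U,\mathbf V)-H(U_1,V_1)\geq2(m-1)\bar H-\tau$. Therefore
\begin{align}
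\label{Eq:Dil2}
\bar H\leq\Gamma+\frac\tau2+\frac{2k+1}{m-1}\Big(ms+\frac32\tau\Big).
\end{align}

\subsection{Returning to the original pair}
It remains to bound $\Gamma$. The difference $P$ is a function of $(U_1,U_2)$ and also of $(U_1+V_1,U_2+V_1)$. By \eqref{Eq:Sub} and the remark after \eqref{Eq:Total},
\begin{align*}
H(P)\leq H(U_1,U_2)+2(\bar H+s)-H(U_1,U_2,V_1)\leq2(\bar H+s)-H(V)+\tau.
\end{align*}
In the same way $H(Q)\leq2(\bar H+s)-H(U)+\tau$. The same remark gives $I(U_1,V_1;U_2,V_2)\leq\tau$, so
\begin{align*}
H(2^kP+Q)\geq H(2^kU_1+V_1|U_2,V_2)\geq\bar H+g-\tau.
\end{align*}
Thus $\Gamma\leq H(P)+H(Q)-H(2^kP+Q)\leq\bar H-g+4s+3\tau$. Substituting this in \eqref{Eq:Dil2} proves \eqref{Eq:Dilates}.

\section{Proof of Thm.~\ref{Thm:Upper}}
Consider a sequence of codes with vanishing error probability. We omit the superscript $N$ on sequences. Each $X_j$ is a function of $(M_j,F)$, and $H(F)\leq Nr_f$. The feedback $F$ is a function of $(M_1,M_2,Z_0)$. Hence $(M_1,M_2,F)$, $M_3$, and the noises $Z_1,Z_2,Z_3$ are mutually independent.

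For a vector $T\in\mathbb R^N$ that is a function of the messages and $F$, put $J(T)=I(T;T+Z|F)$, where $Z$ is independent standard Gaussian noise. Let $T'\in\mathbb Z^N$ be another such function, with $|T_i-T_i'|\leq c$ for all $i$. Then
\begin{align*}
J(T)=H(T'|F)-H(T'|T+Z,F)+I(T;T+Z|T',F).
\end{align*}
Bounding the last term by the Gaussian capacity, or the middle term by Lemma~\ref{Lemma:MaxEnt}, gives
\begin{subequations}
\label{Eq:Round}
\begin{align}
J(T)&\leq H(T'|F)+\frac N2\log(1+c^2),\\
J(T)&\geq H(T'|F)-3N\qquad\text{if }c\leq1.
\end{align}
\end{subequations}

Given $(M_2,F)$, the channel from $X_1$ to $Y_1$ is a degraded version of the channel from $X_1$ to $Y_2$. Fano's inequality therefore gives, with $\epsilon_N\to0$,
\begin{align*}
N(R_1+R_2-\epsilon_N)&\leq I(M_2;Y_2,F)+I(M_1;Y_1,F|M_2)\\
&\leq I(M_1,M_2;Y_2,F)\leq Nr_f+J(qAX_1+AX_2).
\end{align*}
It also gives
\begin{align*}
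N(R_1+R_2-\epsilon_N)&\leq I(M_1;Y_1,F)+I(M_2;Y_2,F|M_1)\leq Nr_f+J(AX_1)+J(AX_2),\\
N(R_3-\epsilon_N)&\leq I(M_3;Y_3|F)=J\big(A(X_1+X_2+X_3)\big)-J\big(A(X_1+X_2)\big).
\end{align*}
By the power constraints, $J(qAX_1+AX_2)\leq N(2Dk+1)$ and $J(A(X_1+X_2+X_3))\leq N(n+2)$.

Let $U$ and $V$ be obtained by rounding each coordinate of $AX_1$ and $AX_2$ to a nearest integer. Define $\bar H,s,g,\iota$ as in Lemma~\ref{Lemma:Dilates}, but with all entropies conditioned on $F$ and divided by $N$. Since $M_1$ and $M_2$ are independent,
\[
N\iota\leq I(M_1;M_2|F)\leq H(F)\leq Nr_f.
\]
Put $R=R_1+R_2-r_f-\epsilon_N$. Apply \eqref{Eq:Round} with $c=1$ to $U$, $V$, and $U+V$, and with $c=(q+1)/2$ to $qU+V$. In the last case $1+c^2\leq q^2$. The rate bounds become
\begin{align*}
R\leq2Dk+1,\qquad R\leq2\bar H+1,\qquad R\leq\bar H+g+k,\qquad R_3-\epsilon_N\leq n+5-\bar H-s.
\end{align*}
With $x=R-\bar H$, these imply
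\begin{align}
\label{Eq:Reduced}
x\leq\frac{R+1}{2}\leq Dk+1,\qquad g\geq x-k,\qquad R_1+R_2+R_3-2\epsilon_N\leq n+5+r_f+x-s.
\end{align}

Inequality \eqref{Eq:Dilates} is linear in the entropies, so it also holds conditionally on $F$. It gives $g\leq\alpha s+\beta r_f$, where
\begin{align*}
\alpha=\frac{(2k+1)m}{m-1}+4,\qquad\beta=\frac{3(2k+1)m^2}{2(m-1)}+\frac72m^2.
\end{align*}
Hence $s\geq(x-k-\beta r_f)/\alpha$. Since $\alpha>1$ and $x\leq Dk+1$,
\begin{align*}
x-s\leq x-\frac{x-k}{\alpha}+\frac\beta\alpha r_f\leq Dk+1-(D-1)\frac k\alpha+\frac\beta\alpha r_f.
\end{align*}
From the definitions, and from $2k\leq\alpha\leq(2k+5)m/(m-1)$, we get
\begin{align*}
\frac12-\frac1{2m}-\frac5{4k}\leq\frac k\alpha\leq\frac12,\qquad\frac\beta\alpha\leq\frac{3m}2+\frac{7m^2}{4k}.
\end{align*}
Substituting in \eqref{Eq:Reduced}, using $n+Dk=(3D-1)k$, and letting $N\to\infty$ proves \eqref{Eq:UpperM}.

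For $r_f=0$, letting $m\to\infty$ gives \eqref{Eq:Upper0}, and hence also \eqref{Eq:UpperF}. For $0<r_f\leq D$, choose the power of two $m$ with $\sqrt{D/r_f}<m\leq2\sqrt{D/r_f}$. Then $m\geq2$, $m^2r_f\leq4D$, and
\[
\frac{D}{2m}+\Big(1+\frac{3m}{2}\Big)r_f\leq4.5\sqrt{r_fD},
\]
which gives \eqref{Eq:UpperF}.

\end{document}
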